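# Tail conditions for Hölder convergence of smoothed linear programs with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** For a linear program with complementarity constraints and a unique solution, Cánovas, Hantoute, Parra and Toledo proved that solutions of the Kadrani–Dussault–Benchakroun regularization which converge to it do so at the rate $O(\varepsilon)$. No constraint qualification is needed. We study how far this extends to Chen–Mangasarian smoothing with an arbitrary continuous, centered kernel. Leave aside the tails which eventually vanish or decay faster than the reciprocal of every iterated exponential. We prove that if each problem has some Hölder rate, then every remaining integrated tail is asymptotic to $Az^{-a}$ or to $Ae^{-\kappa z}$. If one exponent serves all problems, only the second case is possible, and the tail has an asymptotic expansion in pure exponentials. Converse statements hold under analyticity assumptions. For the Gaussian kernel and any prescribed iterated logarithm, we construct a problem whose error tends to zero more slowly than its reciprocal.

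**Keywords** Complementarity · Smoothing methods · Calmness · Convergence rates · Regular variation

**Mathematics Subject Classification** 90C33 · 90C31 · 49J53 · 26A12

## 1 Introduction

This paper deals with lower bounds on the error of smoothing methods for the problem

$$
\begin{array}{lll}
\pi: & \text{minimize} & c'x\\
& \text{subject to} & x\in P,\\
&& G_t(x)\ge 0,\quad H_t(x)\ge 0,\quad G_t(x)H_t(x)=0,\qquad t=1,\dots,s,
\end{array}
$$

where $P\subset\mathbb R^n$ is a polyhedron and $G_t,H_t$ are affine functions with real coefficients. We call $\pi$ *admissible* if it has a unique optimal solution, denoted by $\bar x$. Optimal solutions are always global, and $\|\cdot\|$ is the supremum norm.

By a *kernel* we mean a continuous probability density $\rho$ on $\mathbb R$ with finite first moment and mean zero. Following Chen and Mangasarian [3], it defines the approximation

$$
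p(z):=\int (z-\xi)_+\,\rho(\xi)\,d\xi
$$

of $z_+:=\max\{z,0\}$. The conditions on the pair $(G_t,H_t)$ amount to $G_t=(G_t-H_t)_+$. For $\varepsilon>0$, the *smoothed problem* $\pi_\varepsilon$ replaces them with

$$
G_t(x)=\varepsilon\,p\!\left(\frac{G_t(x)-H_t(x)}{\varepsilon}\right),\qquad t=1,\dots,s. \tag{1}
$$

We write $F(\varepsilon)$ and $S(\varepsilon)$ for its feasible and optimal sets.

The kernel has *order* $\theta\in(0,1]$ on an admissible problem if

$$
\|x^r-\bar x\|=O(\varepsilon_r^{\theta})\quad\text{whenever}\quad \varepsilon_r\to0,\quad x^r\in S(\varepsilon_r),\quad x^r\to\bar x. \tag{2}
$$

We call $\rho$ *Hölderian* if it has some order on each admissible problem. It is *uniformly Hölderian* if the same order works for all of them. In both cases the constant in (2) may depend on the problem and on the sequence.

Our starting point is [2, Theorem 5.3]. It establishes (2) with $\theta=1$, on every admissible problem, for the regularization of Kadrani et al. [7]. That scheme perturbs only the right-hand sides of finitely many linear programs, so their calmness moduli control the error. Scheme (1) also moves the complementarity set by only $O(\varepsilon)$, and one might expect the same conclusion, or at least a Hölder version of it.

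We show that even the Hölder version places strong restrictions on the *tails*

$$
g_+(z):=p(z)-z=\int(\xi-z)_+\rho(\xi)\,d\xi,\qquad g_-(z):=p(-z).
$$

Each tail either vanishes eventually or is positive everywhere. A positive tail $g$ is *exceptional* if, for some $K>1$,

$$
g(Kz)\le \exp(-1/g(z))\quad\text{for all large } z. \tag{3}
$$

Iterating (3) shows that such a tail is eventually smaller than the reciprocal of any iterated exponential.

The main result, Theorem 4.1, states that a positive, non-exceptional tail of a Hölderian kernel is asymptotically a pure power or a pure exponential. For a uniformly Hölderian kernel it must be an exponential. No symmetry, monotonicity or regularity at infinity is assumed of $\rho$. Theorem 4.2 shows that, in the exponential case, the successive correction terms must be pure exponentials too. For the Gaussian kernel, Theorem 5.1 identifies the reciprocals of iterated logarithms as the exact scale of worst-case rates. As in [2], no constraint qualification is imposed, and our counterexamples use this freedom.

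Smoothing of complementarity constraints in optimization is studied in [5]; see [13] for a survey and [8] for recent work on regularization. Besides [2], the closest work on rates is that of Ralph and Wright [14]. They obtain distance estimates for particular schemes near strongly stationary points satisfying a second-order condition. We know of no earlier necessary condition on the kernel for (2).

Three ideas come from other areas. The conclusion of Lemma 3.5 is modeled on the growth dichotomy of Miller and Starchenko [12]. Their theorem does not apply here, since $p$ need not be definable in an o-minimal structure and our constraints cannot contain quantifiers. Approximating a product by second differences is a familiar device for neural networks; see, e.g., [9]. The logarithmic change of variables in Proposition 5.1 comes from tropical geometry; see Alessandrini [1].

Section 2 collects the background. Section 3 describes the functions that smoothed constraints can generate and turns them into slowly convergent problems. Section 4 proves the necessary conditions. Section 5 shows that the power, exponential and vanishing cases all occur, and treats specific kernels.

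## 2 Preliminaries

The function $p$ is of class $C^2$ and satisfies

$$
p''=\rho,\qquad 0\le p'\le1,\qquad p(0)>0,\qquad 0\le p(z)-z_+\le p(0). \tag{4}
$$

Reflecting $\rho$ interchanges the two tails, and has the same effect on (1) as interchanging $G_t$ and $H_t$. It therefore suffices to study $g:=g_+$. When $g$ is positive everywhere, we have $-1\le g'<0$, and $g$ is a decreasing diffeomorphism from $\mathbb R$ onto $(0,\infty)$.

We use Hoffman's bound [6] in the following form. The distance from a point to the solution set of a consistent finite linear system is at most a constant times its largest constraint violation. The constant depends only on the coefficient matrix.

We also use Cauchy's elementary limit theorem. If $f$ is continuous on a right half-line and $t>0$, then, as $z\to\infty$,

$$
f(z+t)-f(z)\to L\in[-\infty,\infty]\quad\Longrightarrow\quad f(z)/z\to L/t. \tag{5}
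$$

The rest of this section is needed only for Remark 4.1 and Section 5. We refer to [4] for o-minimal structures. Definability in such a structure is preserved by first-order constructions, including infima, and definable functions of one variable are eventually continuous and monotone.

**Proposition 2.1**

(i) [11] *The real field with all restricted analytic functions and all real powers, $\mathbb R_{\rm an}^{\mathbb R}$, is o-minimal. Each definable function on a right half-line is eventually zero or asymptotic to $Cz^\nu$, with $C\ne0$ and $\nu\in\mathbb R$.*

(ii) [10, 15] *The Pfaffian closure of the real field is o-minimal. It defines the exponential function and the antiderivatives of its continuous definable functions of one variable. Each of its definable functions on a right half-line is eventually bounded by an iterate of the exponential.*

For an admissible problem, put $D(\varepsilon):=\operatorname{dist}(\bar x,F(\varepsilon))$.

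**Lemma 2.1** *For sequences as in (2), $\|x^r-\bar x\|=O(\varepsilon_r+D(\varepsilon_r))$.*

*Proof* By (1) and (4),

$$
0\le\min\{G_t(x^r),H_t(x^r)\}\le p(0)\varepsilon_r .
$$

Split the sequence according to the set $J=\{t\mid G_t(x^r)\le H_t(x^r)\}$. If $J$ occurs infinitely often, then $\bar x$ solves

$$
x\in P,\quad G(x)\ge0,\quad H(x)\ge0,\quad G_t(x)=0\ (t\in J),\quad H_t(x)=0\ (t\notin J),\quad c'x\le c'\bar x.
$$

It is the only solution, because $\pi$ is admissible. Optimality of $x^r$ gives $c'x^r\le c'\bar x+\|c\|_1D(\varepsilon_r)$. Hoffman's bound finishes the proof. □

## 3 Functions generated by the smoothed constraints

In this section $g=g_+$ is positive everywhere. A *system* is a subset of some $\mathbb R^m$ defined by finitely many affine inequalities $\alpha'w\le\beta$ and equations $w_j=p(w_i)$. Systems are closed. With auxiliary variables, they can express any equation built from affine operations, $p$ and $g$.

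The first lemma converts the behavior of a system at infinity into a smoothing error.

**Lemma 3.1** *Let $\Gamma$ be a system containing points $w^r$ with $w_1^r\to\infty$ and $w^r/w_1^r\to\bar w$. For $N>0$, set*

$$
\delta(N):=\inf\{\|w/N-\bar w\|\mid w\in\Gamma,\ w_1=N\}.
$$

*There is an admissible problem such that, whenever $\delta(N)<\infty$, the set $S(1/N)$ is nonempty and*

$$
\|x-\bar x\|=\max\{\delta(N),1/N\}\quad\text{for all }x\in S(1/N).
$$

*In particular, if $\rho$ has order $\theta$ on this problem, then*

$$
N_r\to\infty,\quad \delta(N_r)\to0\quad\Longrightarrow\quad\delta(N_r)=O(N_r^{-\theta}). \tag{6}
$$

*Proof* Take variables $x=(y,\eta,\tau)\in\mathbb R^m\times\mathbb R\times\mathbb R$ and minimize $\tau$ under these constraints:

- $y_1=1$ and $\|y-\bar w\|\le\tau$;
- $\alpha'y\le\beta\eta$ for each inequality $\alpha'w\le\beta$ of $\Gamma$;
- the complementarity pair $(y_j,\,y_j-y_i)$ for each equation $w_j=p(w_i)$ of $\Gamma$;
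- the complementarity pair $(p(0)\eta,\,p(0)\eta)$.

In $\pi$, the pairs say that $y_j=(y_i)_+$ and $\eta=0$. Divide the relations satisfied by $w^r$ by $w_1^r$ and use (4). In the limit, $(\bar w,0,0)$ is feasible, so it is the unique optimal solution.

In $\pi_\varepsilon$, the last pair says that $\eta=\varepsilon$. The second and third groups of constraints then say that $y/\varepsilon\in\Gamma$. Hence the optimal value is $\delta(1/\varepsilon)$. It is attained when finite, since $\Gamma$ is closed. □

A *curve* is a $C^1$ mapping $W:[N_0,\infty)\to\mathbb R^m$, with $N_0>0$, whose range is a system and which satisfies

$$
W_1(N)=N,\qquad W(N)=O(N).
$$

Let $\mathcal R$ be the set of germs at $+\infty$ of coordinates of curves. Inequalities between germs are understood to hold for large $N$.

Joining systems and increasing $N_0$ shows that finitely many members of $\mathcal R$ are always coordinates of one curve. It also gives the following rules.

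- (R1) $\mathcal R$ is a vector space containing $1$ and $N$.
- (R2) If $f\in\mathcal R$, then $p\circ f$ and $g\circ f$ belong to $\mathcal R$.
- (R3) If $f,h\in\mathcal R$ and $h\to+\infty$, then $f\circ h\in\mathcal R$.
- (R4) If $f\in\mathcal R$ is positive and $g^{-1}\circ f=O(N)$, then $g^{-1}\circ f\in\mathcal R$.

For (R3), identify the first coordinate of the curve of $f$ with $h$. For (R4), append the equation $g(w)=f$, whose unique solution is $C^1$ in $N$.

Systems can also multiply small numbers approximately. Fix $z_0$ with $\rho(z_0)>0$ and define

$$
\begin{aligned}
u*v&:=\frac{p(z_0+u+v)-p(z_0+u)-p(z_0+v)+p(z_0)}{\rho(z_0)}\\
&=\frac1{\rho(z_0)}\int_0^u\!\!\int_0^v\rho(z_0+\xi+\zeta)\,d\zeta\,d\xi .
\end{aligned}
$$

Continuity of $\rho$ gives

$$
u*v=uv\,(1+o(1))\quad\text{as }u,v\downarrow0, \tag{7}
$$

whatever the relative sizes of $u$ and $v$. We put $u^{*1}:=u$ and $u^{*(k+1)}:=u^{*k}*u$.

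The next two lemmas show that a Hölderian kernel cannot generate oscillating functions.

**Lemma 3.2** *If $\rho$ is Hölderian, every curve satisfies $W(N)=N\bar w+O(N^{1-\theta})$ for some $\bar w$ and some $\theta\in(0,1]$.*

*Proof* Apply Lemma 3.1 to the range of $W$ and a cluster point $\bar w$ of $W(N)/N$. Then $\delta(N)=\|W(N)/N-\bar w\|$ is continuous and has lower limit zero.

If $\delta$ did not tend to zero, it would take every small positive value at arbitrarily large arguments. For large $r$ we could choose $N_r\ge e^r$ with $\delta(N_r)=1/r$, contrary to (6). Thus $\delta\to0$. Now (6) applies to every sequence $N_r\to\infty$, and hence $\delta(N)=O(N^{-\theta})$. □

**Lemma 3.3** *Let $\rho$ be Hölderian and let $f,h\in\mathcal R$ with $h>0$. Then $f/h$ has a limit in $[-\infty,\infty]$.*

*Proof* Let $W$ be a curve with coordinates $f$ and $h$, on whose domain $h$ is positive. By Lemma 3.2, $W(N)/N$ tends to some $\bar w$.

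Suppose that $f/h$ has no limit. Sard's theorem for $C^1$ functions of one variable gives a regular value $\gamma$ strictly between its lower and upper limits. The set

$$
E:=\{N\ge N_0\mid f(N)=\gamma h(N)\}
$$

is unbounded and consists of isolated points, so it is countable. Moreover, $W(E)$ is a system.

Choose $z_r\in E$ tending to infinity, and put $N_r:=z_r(1+1/\log z_r)$. The points $(N_r,W(z_r))$ belong to the system $\mathbb R\times W(E)$. After division by $N_r$, they converge to $(1,\bar w)$. Since $\bar w_1=1$, (6) provides $\tilde z_r\in E$ with $\tilde z_r=N_r+O(N_r^{1-\theta})$ for some $\theta>0$. Therefore

$$
\tilde z_r-z_r\sim z_r/\log z_r. \tag{8}
$$

Because $E$ is countable, there is $\alpha>0$ for which $(z,\tilde z)\mapsto z+\alpha\tilde z$ is injective on $E\times E$. Thus the system

$$
\{(z+\alpha\tilde z,\,W(z),\,W(\tilde z))\mid z,\tilde z\in E\}
$$

has at most one point with any given first coordinate. Put $M_r:=z_r+\alpha\tilde z_r$. The corresponding points, divided by $M_r$, converge to

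$$
\left(1,\ \frac{\bar w}{1+\alpha},\ \frac{\bar w}{1+\alpha}\right).
$$

By (6) and uniqueness, both $z_r$ and $\tilde z_r$ equal $M_r/(1+\alpha)+O(M_r^{1-\theta'})$ for some $\theta'>0$. This contradicts (8). □

Let $\rho$ be Hölderian and let $u\in\mathcal R$ be positive. By Lemma 3.3, $u(\lambda N)/u(N)$ has a limit for every $\lambda>0$. Applying (5) to $\log u(e^z)$, we see that the *index*

$$
\operatorname{ind}u:=\lim_{N\to\infty}\frac{\log u(N)}{\log N}\in[-\infty,1]
$$

exists. When it is finite, the same argument gives

$$
u(\lambda N)/u(N)\to\lambda^{\operatorname{ind}u}\qquad(\lambda>0). \tag{9}
$$

We call $u$ *power-like* if $-\infty<\operatorname{ind}u<0$.

The following construction turns such a function into slow convergence. It does not assume that $\rho$ is Hölderian. We call an admissible problem *convergent* if $S(\varepsilon)\neq\emptyset$ for all small $\varepsilon$ and $\sup_{x\in S(\varepsilon)}\|x-\bar x\|\to0$ as $\varepsilon\downarrow0$.

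**Lemma 3.4** *Let $W$ be a curve such that $W(N)/N$ converges. Let $u,v$ be positive coordinates of $W$ tending to zero, with*

$$
\frac{u(\lambda N)}{u(N)}\to\lambda^{-a}\quad(\lambda>0),\qquad \frac{\log v(N)}{\log N}\to-b .
$$

*Assume that $0\le b<ka$ for an integer $k\ge1$. Then there are a convergent problem and a function $M(N)\to\infty$ such that, for large $N$,*

$$
\frac14\le\frac{u(M(N))^k\,v(N)}{u(N)^k}\le4 \tag{10}
$$

*and*

$$
\|x-\bar x\|\ge\frac{M(N)}N=N^{-b/(ka)+o(1)}\quad\text{for all }x\in S(1/N). \tag{11}
$$

*Proof* Consider the equation

$$
u(M)^{*k}*v(N)=u(N)^{*k},\qquad M_0\le M\le N. \tag{12}
$$

By (7), we can fix $M_0$ so that its two sides are within a factor $2$ of $u(M)^kv(N)$ and $u(N)^k$, respectively. By (5), $u(N)=N^{-a+o(1)}$. Hence

$$
u(N)^k/v(N)=N^{-ka+b+o(1)}\to0. \tag{13}
$$

Fix $\lambda\in(0,1)$ and let $N$ be large. At $M=M_0$, the left side of (12) exceeds the right side, by (13). At $M=\lambda N$ it is smaller, since $u(\lambda N)/u(N)$ is bounded and $v(N)\to0$. So (12) has a solution, and its least solution $M(N)$ is $o(N)$.

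This solution satisfies (10). Together with (13), that gives $M(N)\to\infty$ and $\log M(N)/\log N\to1-b/(ka)$.

Let $\Gamma$ consist of the points $(W(N),W(M))$ satisfying (12), with the auxiliary variables needed to express that equation. These auxiliary variables are bounded. The points with $M=M(N)$, divided by $N$, therefore converge to $(\lim W(N)/N,0,0)$. For this limit we have $\delta(N)\to0$ and $\delta(N)\ge M(N)/N$. Lemma 3.1 gives the required problem. □

In the absence of power-like functions, only affine growth is possible.

**Lemma 3.5** *Let $\rho$ be Hölderian and suppose that $\mathcal R$ contains no power-like function. Then every $f\in\mathcal R$ has the form $f(N)=\ell N+\beta+o(1)$, with $\ell,\beta\in\mathbb R$.*

*Proof* By Lemma 3.2, after subtracting a linear function we may assume that $f=O(N^{1-\theta})$ with $\theta\in(0,1]$. By Lemma 3.3, $f$ has a limit. Suppose that this limit is infinite, say $+\infty$. Put

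$$
\Delta(N):=f(N+1)-f(N),\qquad h(N):=g(N)-g(N+1).
$$

Both functions belong to $\mathcal R$. The function $h$ is positive and summable over the large integers, while the partial sums of $\Delta$ tend to $+\infty$. The limit of $\Delta/h$ must therefore be $+\infty$. In particular, $\Delta$ is positive and has an index.

If $\operatorname{ind}\Delta<-1$, then $\Delta$ is summable, which is impossible. If $\operatorname{ind}\Delta>-\theta$, summation contradicts $f=O(N^{1-\theta})$. Thus $\operatorname{ind}\Delta\in[-1,-\theta]$, and $\Delta$ is power-like. This is a contradiction. □

## 4 Necessary conditions on the tails

**Theorem 4.1** *Let $\rho$ be a Hölderian kernel, and let $g$ be one of its tails. Assume that $g$ is positive everywhere and not exceptional. Then one of the following holds as $z\to\infty$:*

(i) *$g(z)\sim Az^{-a}$ for some $A,a>0$;*

(ii) *$g(z)\sim Ae^{-\kappa z}$ for some $A,\kappa>0$.*

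*If $\rho$ is uniformly Hölderian, then (ii) holds.*

*Proof* We may take $g=g_+$. Define

$$
T(N):=g^{-1}(2g(N)),\qquad N_j:=g^{-1}(2^{-j}).
$$

Since $T(N)<N$ and $T(N)\to\infty$, (R4) gives $T\in\mathcal R$. Note that $T(N_{j+1})=N_j$.

*Case 1: $\mathcal R$ contains a power-like function $u$.*

By Lemma 3.2 and (9), Lemma 3.4 applies with $v=u$ and any $k\ge2$. It gives a problem on which $\rho$ has no order larger than $1/k$. Hence $\rho$ is not uniformly Hölderian.

Next, no positive $v\in\mathcal R$ tending to zero can have index zero. Otherwise Lemma 3.4, with $k=1$ and $b=0$, would give a problem on which $\rho$ has no order at all. In particular, $\operatorname{ind}g<0$.

Suppose that $\operatorname{ind}g=-\infty$. Then $f:=g^{-1}\circ u$ tends to infinity, and

$$
\frac{\log f(N)}{\log N}=\frac{\log f(N)}{\log g(f(N))}\cdot\frac{\log u(N)}{\log N}\to0 .
$$

So $f\in\mathcal R$, and $v:=u\circ f\in\mathcal R$ tends to zero with index zero. We have just excluded this. Therefore $\operatorname{ind}g=-a$ for some $a\in(0,\infty)$.

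Since $g$ is monotone, the convergence $g(\lambda N)/g(N)\to\lambda^{-a}$ in (9) is locally uniform in $\lambda$, and $T(N)/N\to2^{-1/a}$. Lemma 3.2 improves this to

$$
T(N)=2^{-1/a}N\,\bigl(1+O(N^{-\theta})\bigr)
$$

for some $\theta>0$. With $\varphi(N):=N^ag(N)$, it follows that

$$
\varphi(N_j)=\varphi(N_{j+1})\bigl(1+O(N_{j+1}^{-\theta})\bigr),\qquad N_{j+1}/N_j\to2^{1/a}>1 .
$$

The errors are summable, so $\varphi(N_j)$ tends to some $A\in(0,\infty)$. Local uniformity in (9) gives $\varphi(N)/\varphi(N_j)\to1$, uniformly for $N\in[N_j,N_{j+1}]$. This proves (i).

*Case 2: $\mathcal R$ contains no power-like function.*

By Lemma 3.5, $T(N)=\ell N+\beta+o(1)$, where $0<\ell\le1$. If $\ell<1$, then $\log N_j\sim j\log(1/\ell)$, and $g$ would be power-like. Thus $\ell=1$, and the positive function

$$
\sigma(N):=N-T(N)
$$

has a finite limit $\sigma_\infty\ge0$.

We first exclude $\sigma_\infty=0$. Since $|g'|\le1$,

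$$
\sigma(N)\ge g(T(N))-g(N)=g(N).
$$

If $\sigma_\infty=0$, then $g^{-1}\circ\sigma$ tends to infinity and is at most $N$. It belongs to $\mathcal R$, so by Lemma 3.5 it grows linearly. Hence there is $\lambda\in(0,1)$ with $\sigma(N)\le g(\lambda N)$ for large $N$.

On $[N,2N]$, each application of $T$ doubles the value of $g$ and moves the argument left by at most $g(\lambda N)$. Starting from $2N$, we can apply it $\lfloor N/g(\lambda N)\rfloor$ times without leaving this interval. For large $N$ we obtain

$$
g(2N)\le 2^{-\lfloor N/g(\lambda N)\rfloor}g(N)\le\exp(-1/g(\lambda N)).
$$

This is (3) with $K=2/\lambda$, contrary to the hypothesis.

Therefore $\sigma_\infty>0$. Put $\psi:=-\log g$ and $\kappa:=(\log2)/\sigma_\infty$. We have $N_j\sim j\sigma_\infty$ and $\psi(N_j)=j\log2$, so monotonicity gives $\psi(N)\sim\kappa N$. By Lemma 3.3 and (5),

$$
\psi(N+t)-\psi(N)\to\kappa t\qquad(t\in\mathbb R). \tag{14}
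$$

The convergence is locally uniform in $t$, again by monotonicity.

Now let $Y:=g^{-1}\circ(g*g)$. By (7), $\psi(Y(N))=2\psi(N)+o(1)$. Thus $Y(N)\sim2N$ and $Y\in\mathcal R$. Lemma 3.5 gives $Y(N)=2N+\gamma+o(1)$ for some $\gamma$. Then (14) yields

$$
\chi(N):=2\psi(N)-\psi(2N)\to\kappa\gamma .
$$

For fixed $N$ we have $2^{-j}\psi(2^jN)\to\kappa N$ as $j\to\infty$. Telescoping therefore gives

$$
\psi(N)-\kappa N=\sum_{j=0}^\infty2^{-j-1}\chi(2^jN).
$$

The right side tends to $\kappa\gamma$ as $N\to\infty$. This proves (ii), with $A=e^{-\kappa\gamma}$. □

An exponential leading term is still not enough. Call a function *flat* if it is $O(e^{-\mu z})$ for every $\mu>0$.

**Theorem 4.2** *Let $\rho$ be a Hölderian kernel with a tail $g(z)\sim A_1e^{-\kappa_1z}$, where $A_1,\kappa_1>0$. Then there is a finite or infinite list of exponents $\kappa_1<\kappa_2<\cdots$, with nonzero coefficients $A_1,A_2,\dots$, such that each remainder*

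$$
r_i(z):=g(z)-\sum_{j=1}^iA_je^{-\kappa_jz}
$$

*is either flat, in which case the list ends, or asymptotic to $A_{i+1}e^{-\kappa_{i+1}z}$.*

*Proof* Case 1 of the preceding proof leads to a power tail, so it does not occur. Hence Lemma 3.5 applies.

We claim that any $f\in\mathcal R$ tending to zero is either flat or asymptotic to $Be^{-\nu N}$, with $B\ne0$ and $\nu>0$. If $f$ is not flat, then $f(N)/g(\lambda N)$ does not tend to zero for some $\lambda>0$. By Lemma 3.3 it has a nonzero, possibly infinite, limit. After a change of sign, $f$ is bounded below by a positive multiple of $g(\lambda N)$. Thus $g^{-1}\circ f$ tends to infinity and is $O(N)$. By (R4) and Lemma 3.5, it equals $\ell N+\beta+o(1)$ with $\ell>0$. Applying $g$ proves the claim.

Suppose that $i$ terms have been found, so that $r_i=o(e^{-\kappa_iz})$. Define

$$
(Q_jf)(z):=f(z)-e^{\kappa_j}f(z+1).
$$

These operators commute and preserve $\mathcal R$, and $Q_j$ annihilates $e^{-\kappa_jz}$. Consequently

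$$
Q_1\cdots Q_ir_i=Q_1\cdots Q_ig\in\mathcal R .
$$

This function is $o(e^{-\kappa_iz})$. By the claim, it is flat or asymptotic to $Be^{-\nu z}$ with $B\neq0$ and $\nu>\kappa_i$.

Any function $r=o(e^{-\kappa_jz})$ satisfies the telescoping identity

$$
r(z)=\sum_{l=0}^\infty e^{\kappa_jl}(Q_jr)(z+l).
$$

So $r$ is flat if $Q_jr$ is flat. If instead $Q_jr\sim Be^{-\nu z}$ with $\nu>\kappa_j$, then $r\sim B(1-e^{\kappa_j-\nu})^{-1}e^{-\nu z}$. Removing $Q_1,\dots,Q_i$ one at a time completes the induction. □

**Remark 4.1** For an irregular kernel, the counterexample implicit in Lemmas 3.2 and 3.3 may converge only along a sequence of parameters, as (2) allows. This restriction disappears if $p$ is definable in an o-minimal expansion of the real field. Every curve is then definable, so $W(N)/N$ converges and the conclusion of Lemma 3.3 is automatic. The only problems still used are those of Lemmas 3.2 and 3.4, and they are convergent. For such kernels, Theorems 4.1 and 4.2 remain true when orders are required only on convergent problems.

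## 5 Applications: sharpness and specific kernels

### 5.1 Kernels which do admit a rate

Known tools show that neither alternative can be removed from Theorem 4.1, and that vanishing tails must be set aside. We call $p$ *piecewise analytic* if every compact interval splits into finitely many closed intervals, on each of which $p$ agrees with a function analytic in a neighborhood.

**Proposition 5.1** *Let $\rho$ be a kernel.*

(i) *If $\rho$ has compact support, it has order $1$ on every admissible problem.*

(ii) *The same holds if $p$ is piecewise analytic and each tail eventually equals $\Phi(e^{-\kappa_1z},\dots,e^{-\kappa_dz})$, with $\kappa_i>0$ and $\Phi$ analytic near the origin.*

(iii) *If $p$ is piecewise analytic and each tail eventually equals $\Phi(z^{-a_1},\dots,z^{-a_d})$, with $a_i>0$ and $\Phi$ analytic near the origin, then $\rho$ is Hölderian.*

*The functions $\Phi$ and the exponents may differ between the two tails.*

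*Proof* Take sequences as in (2). Then $D(\varepsilon_r)\to0$, and by Lemma 2.1 it suffices to estimate $D(\varepsilon_r)$.

(i) Choose $R>0$ with $p(z)=z_+$ for $|z|\ge R$. Partition the indices into $I_+$, $I_-$ and $I_0$, according as $G_t(x^r)-H_t(x^r)$ is at least $R\varepsilon_r$, at most $-R\varepsilon_r$, or in between. Consider the linear system consisting of $x\in P$ and

$$
\begin{array}{lll}
H_t(x)=0, & G_t(x)\ge R\varepsilon_r & (t\in I_+),\\
G_t(x)=0, & H_t(x)\ge R\varepsilon_r & (t\in I_-),\\
G_t(x)=G_t(x^r), & H_t(x)=H_t(x^r) & (t\in I_0).
\end{array}
$$

It is solved by $x^r$, and all its solutions lie in $F(\varepsilon_r)$. The right sides in the last row are $O(\varepsilon_r)$. For any partition occurring infinitely often, $\bar x$ therefore violates the system by $O(\varepsilon_r)$. Hoffman's bound gives $D(\varepsilon_r)=O(\varepsilon_r)$.

(ii) Put $q(w):=\exp p(\log w)$ for $w>0$. This function is piecewise analytic on compact subintervals of $(0,\infty)$. For large $w$ it has the form $w\exp\Phi(w^{-\kappa_1},\dots,w^{-\kappa_d})$, and for small $w$ the form $\exp\Phi(w^{\kappa_1},\dots,w^{\kappa_d})$. Thus $q$ is definable in $\mathbb R_{\rm an}^{\mathbb R}$.

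Set $\omega:=e^{1/\varepsilon}$ and $\xi_i:=e^{x_i/\varepsilon}$. For affine $G$, the quantity $\widehat G:=e^{G(x)/\varepsilon}$ is a monomial in $(\omega,\xi)$ with real exponents. The constraints of $P$ become monomial inequalities, and (1) becomes $\widehat G_t=q(\widehat G_t/\widehat H_t)$. Therefore

$$
e^{D(\varepsilon)/\varepsilon}=\inf_{\xi\ \text{feasible}}\ \max_i\ \max\{\xi_i\omega^{-\bar x_i},\,\omega^{\bar x_i}/\xi_i\}
$$

is a definable function of $\omega$ where it is finite. Its domain is definable and unbounded, so it contains a half-line. By Proposition 2.1(i), the function is asymptotic to $C\omega^\nu$ with $C>0$. Equivalently,

$$
D(\varepsilon)=\nu+\varepsilon\log C+o(\varepsilon).
$$

Since $D(\varepsilon_r)\to0$, we have $\nu=0$.

(iii) Here $p$ itself is definable in $\mathbb R_{\rm an}^{\mathbb R}$, and so is $D$ on its domain. Near zero, $D$ either vanishes or is asymptotic to $C\varepsilon^\nu$. In the latter case $D(\varepsilon_r)\to0$ forces $\nu>0$, and $\nu$ depends only on the problem. □

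Together with Theorem 4.1, this completely classifies a family containing the Gaussian, Laplace and two-sided Pareto kernels.

**Corollary 5.1** *Let $\rho(z)$ be proportional to $(1+|z|)^a\exp(-|z|^b)$, where either $b>0$ and $a\in\mathbb R$, or $b=0$ and $a<-2$.*

(i) *If $(a,b)=(0,1)$, then $\rho$ has order $1$ on every admissible problem.*

(ii) *If $b=0$, then $\rho$ is Hölderian but not uniformly Hölderian.*

(iii) *In all other cases, there is a convergent problem on which $\rho$ has no positive order.*

*Proof* In (i), both tails equal $e^{-z}/2$ for $z\ge0$, and Proposition 5.1(ii) applies. In (ii), both are multiples of $z^{a+2}(1+z^{-1})^{a+2}$ for $z>0$. Apply Proposition 5.1(iii) and Theorem 4.1.

For $b>0$, l'Hôpital's rule gives $g(z)\sim Cz^{a+2-2b}\exp(-z^b)$ with $C>0$. This tail is not exceptional. It has one of the forms in Theorem 4.1 only when $(a,b)=(0,1)$. Proposition 2.1(ii) and Remark 4.1 now give (iii). □

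**Example 5.1** The Laplace and logistic kernels are covered by Proposition 5.1(ii). The similar kernel $\rho(z)=C\exp(-\sqrt{1+z^2})$ is symmetric, analytic and log-concave. However,

$$
g(z)=\int_0^\infty\xi\,\rho(z+\xi)\,d\xi=Ce^{-z}\left(1-\frac1{2z}+O(z^{-2})\right).
$$

The first remainder is asymptotic to $-Ce^{-z}/(2z)$. By Theorem 4.2 and Remark 4.1, this kernel has no positive order on some convergent problem.

### 5.2 The Gaussian kernel

Let $\log_j$ denote the $j$-fold iterate of the logarithm.

**Theorem 5.1** *Let $\rho$ be the standard Gaussian density.*

(i) *For each $j\ge1$ there is a convergent problem, with $O(j)$ variables and constraints, such that*

$$
\|x-\bar x\|\ge\frac1{\log_j(1/\varepsilon)}\quad\text{for all small }\varepsilon\text{ and all }x\in S(\varepsilon).
$$

(ii) *For each admissible problem there is $j\ge1$ such that $\|x^r-\bar x\|=O(1/\log_j(1/\varepsilon_r))$ for all sequences as in (2).*

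*Proof* (i) We have $g(z)\sim(2\pi)^{-1/2}z^{-2}e^{-z^2/2}$. The exponential factors cancel in the quotient

$$
g(N)^4/g(2N)\sim CN^{-6},\qquad C>0.
$$

Take $z_0=0$ and consider

$$
u*g(2N)=g(N)^{*4},\qquad 0\le u\le1. \tag{15}
$$

The left side vanishes at $u=0$ and has positive derivative in $u$. It is also bounded below by a positive constant times $u\,g(2N)$. For large $N$, (15) therefore has a unique solution $u(N)$, which is $C^1$ and tends to zero. Thus $u\in\mathcal R$, and (7) gives $u(N)\sim CN^{-6}$.

By (R4), the function $L:=g^{-1}\circ u\sim\sqrt{12\log N}$ belongs to $\mathcal R$. Its $j$-fold iterate $L_j$ tends to infinity and is $o(\log_jN)$. By (R3), $v:=u\circ L_j$ belongs to $\mathcal R$. It tends to zero, and $\log v(N)/\log N\to0$.

This construction uses $O(j)$ variables and constraints. The coordinates used for (15) are $N$, $2N$, $p(N)$, $p(2N)$ and bounded functions. All later coordinates are $O(L(N))=o(N)$. Hence $W(N)/N$ converges for the resulting curve.

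Apply Lemma 3.4 with $k=1$, $a=6$ and $b=0$. By (10), $M(N)/N$ is bounded below by a positive multiple of $1/L_j(N)$. Now (11) proves (i).

(ii) By Proposition 2.1(ii), $D$ is definable, on its domain, in the Pfaffian closure of the real field. If sequences as in (2) exist, o-minimality gives $D(\varepsilon)\to0$. Either $D$ vanishes near zero, or $1/D(1/N)$ is eventually continuous and strictly increasing to infinity.

In the latter case its inverse function is definable, and hence eventually bounded by the $j$-fold exponential for some $j$. This gives $D(\varepsilon)\le1/\log_j(1/\varepsilon)$ for small $\varepsilon$. Lemma 2.1 completes the proof. □

**Remark 5.1** Two questions remain open. We do not know whether a kernel with an exceptional tail can be Hölderian. Also, Theorem 4.2 yields asymptotic expansions of the tails, whereas Proposition 5.1(ii) assumes convergent expansions and piecewise analyticity. We do not claim a single necessary and sufficient condition for arbitrary kernels.
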